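\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Distribution-Free Individual Calibration at the Oracle Rate:\\
A Sharp Dimension Threshold for Location--Scale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an individually calibrated quantile forecast loses by not knowing the error distribution. The residual of a regression model follows a location--scale model whose location and log-scale are $\beta$-H\"older functions of $d$ features, with $\beta\le1$. The features are only assumed exchangeable, and the error law satisfies a tail bound but no shape or smoothness condition. We first characterize, for every error law, the minimax risk of an oracle that knows it. This risk can be polynomially smaller than the usual nonparametric rate. We then prove that one forecaster attains the oracle calibration error for all error laws simultaneously, up to logarithmic factors, if and only if $d\ge2\beta$. In that range it also attains the oracle error in estimating the conditional quantiles, even for discrete or singular errors. Below the threshold, every forecaster loses a power of the sample size. The main tool is an exchange argument: a wrong error law cannot imitate the true one at two different offsets unless the oracle itself confuses those offsets.
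\end{abstract}

\section{Introduction}

A quantile forecast is individually calibrated if it has the stated coverage conditionally on the features. Nontrivial finite-sample guarantees of this kind require assumptions \cite{vovk,lei,barber}. Liu, Cai and Li \cite{liu} obtained a guarantee by subtracting a pre-trained regression model and estimating local quantiles of its residuals. For Lipschitz quantiles their squared error is $\tilde O(n^{-2/(d+2)})$. They show that this is minimax by means of a location model with Gaussian errors.

That lower bound shows that being distribution-free costs nothing when the errors are Gaussian. It says little about other errors. A forecaster who knows the error law can exploit its edges, spikes or oscillations, and may converge much faster. The price of being distribution-free should therefore be measured against such an oracle, separately for each error law. Existing results of this kind restrict the shape or regularity of the errors (Appendix~\ref{app:lit}). There is also reason to expect a negative answer in general: for a single location parameter, adaptation already fails over symmetric unimodal laws \cite{cv}.

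We answer the question in the heteroscedastic location--scale model, with no shape or smoothness restriction on the errors. There are three contributions.

First, we characterize the oracle risk for every error law (Theorem~\ref{thm:oracle}). It is determined by the sample size of a testing problem on a tree. The Hellinger distance between translates, which is the usual benchmark, can give the wrong answer.

Second, we construct one forecaster that attains the oracle risk for all error laws when $d\ge2\beta$ (Theorem~\ref{thm:adapt}). It retains the two steps advocated in \cite{liu}, a fit followed by quantiles of held-out residuals. The fit only has to be correct up to one global affine map, which the second step removes.

Third, the threshold is sharp (Theorem~\ref{thm:converse}). For Lipschitz functions, distribution-free calibration at the oracle rate is thus possible with two or more features and impossible with one.

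\section{Problem Setup}\label{sec:setup}

A regression model $\hat f$ is given, with residual $U=Y-\hat f(X)$. Adding $\hat f$ turns quantiles of $U$ into quantiles of $Y$, so we work with $U$. Fix $d\ge1$, $\beta\in(0,1]$, $L>0$ and $B\ge10$, and put
\[\gamma=d/\beta\ge1.\]

We identify $a=(s,t)\in\mathbb R^2$ with the map $y\mapsto s+e^ty$, so that $0$ is the identity. We write $aa'$ for composition, $a-a'$ for the coordinatewise difference, and $|a|=\max(|s|,|t|)$. If $\eps\sim G$, then $aG$ is the law of $a(\eps)$. The \emph{location--scale model} allows all these maps. In the \emph{location model}, every map in this paper is restricted to $t=0$. Statements apply to both models unless one is named.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] (Sampling). $X_1,\dots,X_{n+1}\in[0,1]^d$ are exchangeable, and $U_i=\theta(X_i)(\eps_i)$. The errors $\eps_i$ are i.i.d.\ with law $G$ and independent of the features.
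\item[(b)] (Smoothness). $\theta$ lies in the class $\Theta$ defined by $|\theta(x)|\le B$ and $|\theta(x)-\theta(x')|\le L\|x-x'\|_\infty^\beta$.
\item[(c)] (Tails). $G$ lies in the class $\cG$ defined by $\E e^{|\eps|/B}\le2$ and $\mathrm{Var}(\eps)\ge B^{-2}$.
\end{itemize}
\end{assumption}

Thus $U=\mu(X)+\sigma(X)\eps$ with $\theta=(\mu,\log\sigma)$. Part (a) covers i.i.d.\ features with any distribution, as well as any fixed design with a randomly held-out point.

A forecaster, possibly randomized, observes $(X_i,U_i)_{i\le n}$ and $X_{n+1}$ and outputs $(\hat Q_\tau)_{0<\tau<1}$. Let $F=\theta(X_{n+1})G$. We use the same symbol for a law and its distribution function.

\begin{definition}[Losses]
The \emph{individual calibration loss} and the \emph{quantile loss} are
\[\ell_{\rm cal}(\hat Q,F)=\sup_{\tau}|F(\hat Q_\tau)-\tau|,\qquad
\ell_{\rm q}(\hat Q,F)=\Big(\int_0^1|\hat Q_\tau-F^{-1}(\tau)|\,d\tau\Big)^2.\]
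\end{definition}

Here $F(\hat Q_\tau)$ is the coverage given the test feature, the data and the randomization. The table specifies the \emph{admissible} laws for each loss, together with an exponent $p$, a distance $D$ and a gauge $\omega$. The symbol $W_1$ denotes the Wasserstein distance.
\begin{center}\small
\begin{tabular}{llccc}\hline
Loss and model&Admissible $G\in\cG$&$p$&$D$&$\omega(r)$\\\hline
$\ell_{\rm q}$, either model&all&2&$W_1$&$r$\\
$\ell_{\rm cal}$, location&no atoms&1&Kolmogorov&$\sup_y[G(y+r)-G(y)]$\\
$\ell_{\rm cal}$, location--scale&density at most $B$&1&Kolmogorov&$r$\\\hline
\end{tabular}
\end{center}

\begin{definition}[Oracle Risk]
Let $\cR_n(\hat Q,G)$ be the supremum of the expected loss over $\theta\in\Theta$ and all exchangeable feature laws. The \emph{oracle risk} is $\cR_n^*(G)=\inf_{\hat Q}\cR_n(\hat Q,G)$, where the forecaster may depend on $G$.
\end{definition}

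Throughout, $n$ is sufficiently large. Its threshold, the positive constants $c,C$ and all $o(1)$ terms depend only on $(d,\beta,L,B)$, and on $\alpha$ where it appears. In particular, they are uniform in $G$, which may vary with $n$. We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

\subsection{Motivating examples}

\begin{example}\label{ex:rough}
For $0<\alpha<2$, let $G_\alpha$ have density proportional to
\[e^{-y^2/2}\Big(1+c_\alpha\sum_{i\ge1}2^{-\alpha i/2}\cos(2^iy)\Big),
\qquad\text{where }c_\alpha\sum_{i\ge1}2^{-\alpha i/2}=\tfrac12.\]
This density is continuous and within a factor $3$ of the Gaussian density.
\end{example}

\begin{proposition}\label{prop:rough}
If $\gamma+\alpha\ge p$, then $\cR_n^*(G_\alpha)\asymp n^{-p/(\gamma+\alpha)}$. The lower bound holds already for i.i.d.\ uniform features.
\end{proposition}

For Lipschitz functions and $d\ge2$, the oracle quantile risk therefore takes every polynomial rate between the Gaussian rate $n^{-2/(d+2)}$ and the noiseless rate $n^{-2/d}$. Fine structure does not always help, however.

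\begin{example}\label{ex:atoms}
Round a standard Gaussian down to a multiple of $n^{-2}$. Then move each atom by at most $n^{-4}$, so that all differences between distinct atoms are distinct. Every nontrivial translate of this law is almost singular to it, and two distinct observations with a common shift reveal the shift exactly. Yet its oracle quantile risk is $\asymp n^{-2/(\gamma+2)}$, as for Gaussian errors. Tiny variations of $\theta$ between neighboring points hide the atoms.
\end{example}

Both examples are verified in Appendix~\ref{app:setup}.

\section{Main Results}

\subsection{The oracle risk of an arbitrary error law}\label{sec:oracle}

Example~\ref{ex:atoms} shows that a local testing problem must allow $\theta$ to vary at all finer scales. Put $b=2^d$ and let $V_h=\{1,\dots,b\}^h$ be the leaves of the $b$-ary tree of depth $h$. Write $v\wedge v'$ for the length of the common prefix of two leaves. A family of maps $a=(a_v)_{v\in V_h}$ is a \emph{$(z,r)$-array} if
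\[|a_v-z|\le r,\qquad |a_v-a_{v'}|\le r\,2^{-\beta(v\wedge v')}\qquad\text{for all }v,v'.\]
For a random array $a$, let $aG$ be the law of $(a_v(\eps_v))_v$, where the $\eps_v\sim G$ are independent of each other and of $a$. Let $\cC_h(G,z,r)$ be the convex set of these laws over all random $(z,r)$-arrays. The total variation distance between two sets of laws means the infimum over pairs. Define
\[\lambda=\lceil\log n\rceil,\quad K=2Be^B,\quad w_j=2L\,2^{-\beta j},\quad
\Delta_j=\lambda^4w_j,\quad \cJ=\{j\ge0:n^{-1/\gamma}\le w_j\le\lambda^{-2}\}.\]
Note that $|a^{-1}a'|\le K$ whenever $|a|,|a'|\le B$.

\begin{definition}[Resolving Size]\label{def:resolve}
A depth $h\ge0$ \emph{resolves} $G$ at level $j\in\cJ$ if
\[\TV\big(\cC_h(G,z,\lambda^3w_j),\ \cC_h(G,z',\lambda^3w_j)\big)>1/2\]
whenever $|z|,|z'|\le K$ and $\Delta_j\le|z-z'|\le5\Delta_j$. Let $h_j(G)$ be the least such depth, and put $k_j(G)=b^{h_j(G)}$.
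\end{definition}

\begin{theorem}\label{thm:oracle}
For every $d$ and $\beta$, each loss and every admissible $G$,
\[\cR_n^*(G)\asymp\Psi_n(G):=\max_{j\in\cJ}\ \omega(w_j)^p\,\pi_j,
\qquad \pi_j=\min\Big\{1,\frac{k_j(G)\,w_j^{-\gamma}}{n}\Big\}.\]
\end{theorem}

At accuracy $w_j$ there are about $w_j^{-\gamma}$ cells, and each needs $k_j(G)$ observations. Thus $\pi_j$ is, roughly, the largest fraction of the sample that can lie in underpopulated cells. We always have $k_j(G)\le w_j^{-2}$ (Lemma~\ref{lem:moment}). This recovers the usual bound $n^{-p/(\gamma+2)}$ whenever $\omega(r)\le Cr$.

\subsection{Calibration without knowing the error law}\label{sec:adapt}

The first step of our forecaster compares candidate pairs $(G,\theta)$ at all levels and depths. A \emph{level-$j$ cube} is one of the $b^j$ dyadic cubes of side $2^{-j}$ that partition $[0,1]^d$. Put $\rho_j=w_j^{1+2/\gamma}$. We need three ingredients.

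\emph{Sketches.} Lemma~\ref{lem:net} assigns to each $G\in\cG$ one of finitely many representatives $G^{(j)}$. The representative is nearly indistinguishable from $G$ after Gaussian blurring at scale $\rho_j$. The level-$j$ sketch of $(G,\theta)$ is $(G^{(j)},(z_I)_I)$, where $I$ ranges over level-$j$ cubes. Here $z_I$ is the value of $\theta$ at the center of $I$, rounded toward zero to multiples of $w_j/2$. Let $\cH_j$ be the set of sketches.

\emph{Blocks.} A $(j,h)$-block is a family of distinct observations indexed by $V_h$ such that $X_v$ and $X_{v'}$ always share a cube of level $j+v\wedge v'$. Lemma~\ref{lem:blocks} forms disjoint blocks from the features alone. For a block in the cube $I$, the maps $\theta(X_v)$ form a $(z_I,w_j)$-array.

\emph{Tests.} Let $\tilde\cC_{j,h}(G,z)$ consist of the laws in $\cC_h(G,z,w_j)$ convolved with $N(0,\rho_j^2\mathrm{Id})$. A cube $I$ \emph{separates} the sketches $H=(G,(z_I))$ and $H'=(G',(z'_I))$ at depth $h$ if
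\[\TV\big(\tilde\cC_{j,h}(G,z_I),\ \tilde\cC_{j,h}(G',z'_I)\big)\ge1/10.\]
In that case Lemma~\ref{lem:basic}(b) provides a function $\psi_I$ with values in an interval of length one. Its mean is at most $-1/20$ on the first class and at least $1/20$ on the second.

\begin{algorithm}[ht]
\caption{Multiscale Location--Scale Fit}\label{alg:fit}
\begin{algorithmic}[1]
\Require $(X_i,U_i)_{i\le n_1}$ and independent standard Gaussians $\xi_i$
\For{each $j\in\cJ$, each $h$ with $b^h\le(\lambda^2w_j)^{-2}$, and each unordered pair $\{H,H'\}\subset\cH_j$}
\State Collect the $(j,h)$-blocks lying in cubes that separate $H$ and $H'$.
\If{there are at least $T_j=400\log(n^2|\cH_j|)$ such blocks}
\State Sum $\psi_I((U_v+\rho_j\xi_v)_v)$ over them. Reject $H$ if the sum is positive, and $H'$ otherwise.
\EndIf
\EndFor
\State Choose $(\hat G,\hat\theta)\in\cG\times\Theta$ with no rejected sketch and return $\hat\theta$. If there is none, return $0$.
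\end{algorithmic}
\end{algorithm}

There are finitely many sequences of sketches. Fixing one candidate for each sequence in advance makes the last step a finite, measurable choice.

\begin{algorithm}[ht]
\caption{Adaptive Regression Calibration}\label{alg:cal}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:fit} on the first $n_1=\lfloor n/2\rfloor$ observations.
\State Let $\hat E$ be the empirical law of $\hat\theta(X_i)^{-1}(U_i)$ for $n_1<i\le n$.
\State Return $\hat Q_\tau=\hat\theta(X_{n+1})\big(\hat E^{-1}(\tau)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
Suppose $d\ge2\beta$. Algorithm~\ref{alg:cal}, which does not depend on $G$, satisfies
\[\cR_n(\hat Q,G)\le(\log n)^C\,\cR_n^*(G)\]
for both losses and every admissible $G$.
\end{theorem}

The difficulty is that $\hat G$ need not be close to $G$. Unknown fine variations of $\theta$ can make very different error laws generate nearly the same data. We show that such a mistake is harmless.

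Suppose $\hat G$ imitates $G$ at offset $u_1$ in one cube and at offset $u_2$ in another. Apply the fine variations used in each imitation to the data of the other. Translations commute, so in the location model both sides containing $\hat G$ become the same law. It follows that $G$ at offset $u_1$ imitates $G$ at offset $u_2$, and the oracle fails too. Affine maps do not commute, but their commutator is a translation of second order. A Gaussian field on the tree hides it, because the tree has far fewer than $w_j^{-2}$ leaves. This is Lemma~\ref{lem:exchange}. The full proofs are in Appendix~\ref{app:main}.

\subsection{Implications for the role of dimension}\label{sec:converse}

Describing $\theta$ at accuracy $w$ takes about $w^{-\gamma}$ numbers. Describing every detail of $G$ that could help at this accuracy takes about $w^{-1-2/\gamma}$ numbers. The second count is at most the first exactly when $\gamma\ge2$. Additional features thus slow the oracle, but they also make its knowledge dispensable. The next theorem shows that this comparison gives the true threshold.

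\begin{theorem}\label{thm:converse}
Suppose $d<2\beta$. There is $c_0>0$ such that the following hold for every forecaster $\hat Q$.
\begin{itemize}
\item[(a)] In either model, some admissible $G$ satisfies $\cR_n(\hat Q,G)\gtrsim n^{c_0}\cR_n^*(G)$ for the calibration loss.
\item[(b)] In the location model, for either loss, some $G\in\cG$ with a density bounded by $1$ satisfies
\[\cR_n(\hat Q,G)\gtrsim n^{-p/(\gamma+2)}\qquad\text{and}\qquad
\cR_n^*(G)\lesssim n^{-p/(\gamma+2)-c_0}.\]
\end{itemize}
\end{theorem}

Part (a) holds because the oracle can beat the rate $n^{-1/2}$ at which $G$ can be learned. Part (b) shows that allowing an extra term $n^{-p/2}$ would not restore adaptation in the location model. Its error laws carry a pattern that the oracle can read, but that has too many coefficients to be discovered from the data. The proofs are in Appendix~\ref{app:converse}.

\section{Conclusion}

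In the location--scale model, knowledge of the error law is worth at most logarithmic factors for individual calibration exactly when $d\ge2\beta$. The result is information-theoretic: Algorithm~\ref{alg:fit} is not efficient, and it uses $(\beta,L,B)$. Our upper bounds hold for every i.i.d.\ feature law, while the oracle benchmark is the worst case over exchangeable features. We leave open (i) a polynomial-time version, (ii) the threshold against an oracle for one fixed feature distribution, and (iii) the analogue of Theorem~\ref{thm:converse}(b) with varying scale.

\appendix

\section{Related Literature}\label{app:lit}

\subsection{Calibration and conditional quantiles}
The objective and the two-step structure come from \cite{liu}. Their upper bound assumes smoothness of one quantile and no location--scale structure, so it covers some distributions that ours does not. Finite-sample bounds for localized conformal prediction appear in \cite{conrad}. Minimax rates for location--scale models with regular errors appear in \cite{zy}.

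\subsection{Adaptation to the error law}
Asymptotic adaptation for a symmetric location model goes back to Stone \cite{stone} and his predecessors. In nonparametric regression, \cite{yss} improves local polynomial estimators under unknown non-Gaussian errors, and \cite{jmr} adapts to the edge behavior of one-sided errors.

The closest general method is $\rho$-estimation \cite{bbs}. It selects among models for the error density, with Hellinger risk bounds that depend on their dimension and approximation error. For laws as structured as $G_\alpha$, we expect that approach to give comparable rates. Theorem~\ref{thm:adapt} concerns all of $\cG$, which is not even separable in Hellinger distance.

Finite-sample adaptation to irregular errors is studied for location in \cite{kxz,cv,wg} and for linear regression in \cite{cs}. In particular, \cite{cv} attains the Hellinger benchmark for mixtures of symmetric log-concave laws. It also shows that adaptation fails for symmetric unimodal laws, and that this benchmark can be unattainable for a known symmetric law. Example~\ref{ex:atoms} is in the same spirit.

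\subsection{Techniques}
Estimation by pairwise tests is due to Le Cam and Birg\'e \cite{lecam,birge}. Gaussian blurring is used for location estimation in \cite{stone,glpv}. Lemma~\ref{lem:net} is a version of the moment-matching bound of \cite{gv}. The second-moment method for random perturbations is classical \cite{ingster}. To our knowledge, the tree characterization, the exchange lemma and the construction for Theorem~\ref{thm:converse}(b) are new.

\section{Some Basic Probability Results}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] A sum of $N$ independent variables, each with range of length at most one, exceeds its mean by $Nt$ or more with probability at most $e^{-2Nt^2}$. A hypergeometric variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
\item[(b)] If two convex sets of Lebesgue densities have total variation distance at least $t$, there is a function $\phi$ with values in $[0,1]$ such that $\E_{P'}\phi-\E_P\phi\ge t$ for all $P$ in the first set and $P'$ in the second.
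\item[(c)] $\KL(P\|P_0)\le2\KL(P\|Q)+\log\E_{P_0}(dQ/dP_0)^2$.
\item[(d)] If $\Gamma$ is positive semidefinite with $\|\Gamma\|\le1/4$, and $\eta$ is a uniform sign vector, then $\E e^{\eta^\top\Gamma\eta}\le e^{2\operatorname{tr}\Gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \cite{hoeffding}. For (b), use Hahn--Banach in $L^1$ to separate the difference of the two sets from the open ball of radius $2t$. Part (c) follows from $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ with $f=\log(dQ/dP_0)$. For (d), let $\xi$ be a standard Gaussian vector. Since $\cosh x\le e^{x^2/2}$,
\[\E e^{\eta^\top\Gamma\eta}=\E e^{\sqrt2\,\eta^\top\Gamma^{1/2}\xi}
\le\E e^{\xi^\top\Gamma\xi}=\det(\mathrm{Id}-2\Gamma)^{-1/2}\le e^{2\operatorname{tr}\Gamma}.\qedhere\]
\end{proof}

We will also \emph{clip} polynomially many standard Gaussians to $[-\lambda,\lambda]$. This changes their joint law by $o(1)$ in total variation.

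\section{Proofs in Section~\ref{sec:setup}}\label{app:setup}

Let $\mom(F)\in\mathbb R^2$ consist of the first two moments of $F$.

\begin{lemma}[Losses]\label{lem:loss}
Let $|a|,|a'|\le K+1$ and $G\in\cG$, with $G$ admissible in (b).
\begin{itemize}
\item[(a)] $c|a-a'|\le|\mom(aG)-\mom(a'G)|\le C|a-a'|$.
\item[(b)] $\omega$ is nondecreasing and subadditive, and $\omega(r)\ge cr$ on $[0,1]$. Moreover,
\[D(aG,a'G)+n^{-2}\asymp\omega(|a-a'|)+n^{-2}.\]
\item[(c)] Suppose a hidden bit determines which of two sets contains $F$, and these sets are at $D$-distance at least $D_0$. If every guess of the bit from the data errs with probability at least $t$, then every forecaster has expected loss at least $t(D_0/2)^p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The mean and variance of $aG$ are $s+e^t\E\eps$ and $e^{2t}\mathrm{Var}(\eps)$. By Assumption~\ref{ass}(c), the map from $(s,t)$ to the moments and its inverse are uniformly Lipschitz on the stated range.

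(b) Monotonicity and subadditivity are immediate. The bound $\omega(r)\ge cr$ holds because $G$ gives $[-2B,2B]$ mass at least $1/2$. For calibration in the location model, $D(aG,a'G)=\omega(|a-a'|)$ exactly.

In the other cases put $F=aG$ and $F'=a'G$. By (a),
\[c|a-a'|\le\int(1+2|y|)\,|F(y)-F'(y)|\,dy\lesssim D(F,F')+n^{-2},\]
where we cut the integral at $|y|=\lambda^2$ and use the exponential tails. Conversely, $W_1(F,F')\le\E|a(\eps)-a'(\eps)|\le C|a-a'|$. If the density is bounded, then $|F(y)-F'(y)|\le C\lambda^2|a-a'|$ for $|y|\le\lambda^2$, and it is at most $n^{-2}$ elsewhere.

(c) It suffices to prove $D(F,F')\le\ell(\hat Q,F)^{1/p}+\ell(\hat Q,F')^{1/p}$, since a forecast with loss below $(D_0/2)^p$ then identifies the bit. For $\ell_{\rm q}$ this is the triangle inequality. For $\ell_{\rm cal}$, call the two losses $e$ and $e'$. If $F(y)-F'(y)>e+e'$, choose $\tau$ with $F'(y)+e'<\tau<F(y)-e$. Then $F'(\hat Q_\tau)>F'(y)$ and $F(\hat Q_\tau)<F(y)$, which is impossible. The opposite sign is symmetric.
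\end{proof}

The next two proofs use Theorem~\ref{thm:oracle} and Lemma~\ref{lem:moment}, whose proofs do not depend on them.

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
For the upper bound it suffices to show $k_j(G_\alpha)\lesssim w_j^{-\alpha}$. By Lemma~\ref{lem:moment} we may assume $w_j\le\lambda^{-7}$. In Definition~\ref{def:resolve}, apply $z^{-1}$ to the data. The arrays then have entries within $C\lambda^3w_j$ of $0$ or of a map $u$ with $c\Delta_j\le|u|\le C\Delta_j$.

Choose a power of two $q$ with $1/2<q|u|\le1$, so that $q\to\infty$. For an entry $(s,t)$ of either array, the Gaussian Fourier transform gives
\begin{equation}\label{eq:cos}
\E\cos\big(q(s+e^t\eps)\big)=c'_\alpha\,q^{-\alpha/2}\cos(qs)\,e^{-q^2(e^t-1)^2/2}+O(e^{-cq^2}),
\end{equation}
where $c'_\alpha>0$. The factor multiplying $c'_\alpha q^{-\alpha/2}$ is $1-o(1)$ near $0$ and at most $0.9$ near $u$. By Chebyshev's inequality, the average of $\cos(qy)$ over at least $Cq^\alpha$ leaves distinguishes the classes.

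For the lower bound, the oscillating factor in the density lies in $[1/2,3/2]$ and is H\"older of order $\alpha/2$. Hence a shift by $s$ changes $G_\alpha$ by at most $C|s|^\alpha$ in squared Hellinger distance. Put $w=cn^{-1/(\gamma+\alpha)}$ and partition $[0,1]^d$ into cubes of side of order $w^{1/\beta}$. On each cube, an independent fair bit chooses between $\mu=0$ and a H\"older bump of height $w$ that equals $w$ on a fixed fraction of the cube. With i.i.d.\ uniform features, flipping one bit changes the sample law by at most $Cnw^{\gamma+\alpha}$ in squared Hellinger distance. For small $c$, Lemma~\ref{lem:loss}(b),(c) gives risk $\gtrsim w^p$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:atoms}]
If $b^h\le n$, independent shifts uniform on $[0,n^{-2}]$ form a $(0,w_j)$-array. They bring each observation within $Cn^{-2}$ of a standard Gaussian in total variation. Comparing two Gaussian means gives $k_j\gtrsim\min(n,w_j^{-2})$. Lemma~\ref{lem:moment} gives $k_j\le w_j^{-2}$, and Theorem~\ref{thm:oracle} completes the calculation.
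\end{proof}

\section{Proofs in Sections~\ref{sec:oracle} and~\ref{sec:adapt}}\label{app:main}

\subsection{The local problem}

\begin{lemma}\label{lem:moment}
For $G\in\cG$ and $j\in\cJ$, we have $k_j(G)\le(\lambda^2w_j)^{-2}\le n^2$.
\end{lemma}

\begin{proof}
If $\Delta_j>2K$, Definition~\ref{def:resolve} is vacuous and $k_j=1$. Otherwise $\lambda^3w_j\le1$. Given a $(z,\lambda^3w_j)$-array, the first two empirical moments have variance at most $C/b^h$ and mean within $C\lambda^3w_j$ of $\mom(zG)$. Also $|\mom(zG)-\mom(z'G)|\ge c\lambda^4w_j$. By Chebyshev's inequality, $h$ resolves $G$ if $b^h\ge C(\lambda^4w_j)^{-2}$. The largest power of $b$ not exceeding $(\lambda^2w_j)^{-2}$ qualifies.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $G\in\cG$, $j\in\cJ$ and $h=h_j(G)$, and let $G'$ be any law. Suppose that $|z_i|,|z'_i|\le B$ and
\[\TV\big(\tilde\cC_{j,h}(G,z_i),\ \tilde\cC_{j,h}(G',z'_i)\big)<1/8\qquad(i=1,2).\]
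Then the maps $u_i=(z'_i)^{-1}z_i$ satisfy $|u_1-u_2|\notin[\Delta_j,5\Delta_j]$.
\end{lemma}

\begin{proof}
Suppose otherwise, and write $w=w_j$ and $k=b^h$. Then $\lambda^4w\le2K$. Lemma~\ref{lem:moment} gives
\[\rho_j\le wk^{-1/\gamma}=w2^{-\beta h}.\]
For each $i$, choose a pair of laws at distance below $1/8$. Clip the blurring variables, absorb them into the translation parts of the arrays, and apply $(z'_i)^{-1}$ to every coordinate. With $r=C\lambda w$, we obtain random $(u_i,r)$-arrays $a^i$ and random $(0,r)$-arrays $c^i$ such that
\[\TV(a^iG,\ c^iG')\le1/8+o(1).\]
Take these four arrays independent. Independently, attach a standard Gaussian $\xi_\nu$ to each node $\nu$ of the tree. Writing $v|l$ for the ancestor of $v$ at depth $l$, define the array of translations
\[\zeta_v=r\sum_{l=0}^h2^{-\beta l}\xi_{v|l}.\]
Arrays are composed leaf by leaf. Applying an independent random array cannot increase total variation, so
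\begin{equation}\label{eq:two}
\TV(\zeta c^2a^1G,\ \zeta c^2c^1G')\le\tfrac18+o(1),\qquad
\TV(\zeta c^1a^2G,\ \zeta c^1c^2G')\le\tfrac18+o(1).
\end{equation}

If $c^1_v=(s,t)$ and $c^2_v=(s',t')$, then $c^2_vc^1_v$ and $c^1_vc^2_v$ differ by the translation
\[\delta_v=(e^{t'}-1)s-(e^t-1)s'.\]
This expression has size $O(r^2)$ and gradient $O(r)$, so $\delta$ is a $(0,Cr^2)$-array. Choose one leaf below each node and telescope along the path to $v$. This gives $\delta_v=\sum_{l=0}^h\delta^{(v|l)}$ with $|\delta^{(v|l)}|\le Cr^22^{-\beta l}$.

Conditionally on $c^1$ and $c^2$, adding $\delta$ to $\zeta$ therefore amounts to shifting at most $2k$ independent standard Gaussians by at most $Cr$ each. Hence
\[\TV(\zeta c^2c^1G',\ \zeta c^1c^2G')\le Cr\sqrt k\le C/\lambda.\]
Together with \eqref{eq:two}, this yields
\[\TV(\zeta c^2a^1G,\ \zeta c^1a^2G)\le1/4+o(1).\]
Finally, clip the $\xi_\nu$. Composition is Lipschitz on bounded sets, so $\zeta c^2a^1$ and $\zeta c^1a^2$ become arrays centered at $u_1$ and $u_2$, of radius $C\lambda r\le\lambda^3w$. This contradicts the fact that $h$ resolves $G$.
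\end{proof}

\subsection{Upper bounds}

\begin{lemma}[Representatives]\label{lem:net}
For $j\in\cJ$, there is a map $G\mapsto G^{(j)}$ on $\cG$ whose range has log-cardinality $\lesssim1/\rho_j$, such that
\[\TV\big(aG*N(0,\rho_j^2),\ aG^{(j)}*N(0,\rho_j^2)\big)\le n^{-3}\qquad\text{for all }|a|\le B+1.\]
\end{lemma}

\begin{proof}
Note that $\rho_j\ge n^{-3}$. Cover $[-\lambda^2,\lambda^2]$ by $m\lesssim1/\rho_j$ disjoint intervals $[y_i,y_i+\rho')$, where $\rho'=e^{-B-1}\rho_j$. For every interval and $0\le l\le\lambda$, record
\[\int_{[y_i,y_i+\rho')}\big((y-y_i)/\rho'\big)^l\,dG(y)\in[0,1]\]
to precision $n^{-7}$. Choose one representative for each record that occurs. This gives the cardinality bound.

The standard Gaussian density $\varphi$ satisfies $\|\varphi^{(l)}\|_1\le\sqrt{l!}$, by Cauchy--Schwarz and the norm of the Hermite polynomials. On the $i$th interval, $0\le a(y)-a(y_i)\le\rho_j$. Expand the Gaussian density centered at $a(y)$ in its Taylor series around $a(y_i)$. For two laws with the same record, the $L^1$ distance between the blurred densities is then at most
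\[mn^{-7}\sum_{l\le\lambda}(l!)^{-1/2}+2\sum_{l>\lambda}(l!)^{-1/2}+4e^{-\lambda^2/B}\le n^{-3}.\qedhere\]
\end{proof}

\begin{lemma}[Blocks]\label{lem:blocks}
All but at most $hb^{j+h}$ points of any finite list can be grouped into disjoint $(j,h)$-blocks.
\end{lemma}

\begin{proof}
Start with singletons. For $l=h-1,\dots,0$, join the current groups in sets of $b$ within each cube of level $j+l$, prefixing a new digit to their indices. Discard the fewer than $b$ groups left in each cube. Each step discards at most $b^{j+l}\cdot b\cdot b^{h-l-1}=b^{j+h}$ points.
\end{proof}

\begin{proof}[Proof of the upper bounds]
We first show that Algorithm~\ref{alg:cal} has risk $\lesssim\Psi_n(G)$ when $\gamma\ge2$. By exchangeability, we may assume that the features are a uniformly random permutation of a fixed list. Since $b^j=(2L/w_j)^\gamma$, Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:entropy}
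T_j\lesssim w_j^{-\gamma}+w_j^{-1-2/\gamma}\lesssim w_j^{-\gamma}.
\end{equation}

\emph{Step 1: the truth survives.} Condition on the features. For fixed $(j,h)$, the blurred blocks are independent. Each has at most $n^2$ entries, so its law is within $1/n$ of the class specified by the true sketch. Each test thus has mean at least $1/25$ from zero, on the side favoring the truth.

By Lemma~\ref{lem:basic}(a), one comparison rejects the true sketch with probability at most $e^{-T_j/400}$. There are $O(\lambda^2)$ pairs $(j,h)$. Hence the event $\mathcal E$ that no true sketch is rejected has probability at least $1-1/n$.

\emph{Step 2: separating cubes contain few points.} On $\mathcal E$, let $S_j$ be the union of the cubes that separate the true and selected level-$j$ sketches at depth $h_j(G)$. Off $\mathcal E$, put $S_j=\emptyset$. The algorithm examines this depth by Lemma~\ref{lem:moment}. Neither sketch was rejected, so $S_j$ contains fewer than $T_j$ blocks. By Lemma~\ref{lem:blocks}, the number of the first $n_1$ features in $S_j$ is at most
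\[k_jT_j+h_jk_jb^j\lesssim k_jw_j^{-\gamma}.\]

There are $2^{b^j}$ unions of level-$j$ cubes. Consider those containing a fraction $t\ge8(b^j+\log n)/n_1$ of the full list. By Lemma~\ref{lem:basic}(a), with probability at least $1-1/n$, each of them contains more than $n_1t/2$ of the first $n_1$ features. On this event, $S_j$ contains a fraction $\lesssim\pi_j$ of the list.

Given the input of Algorithm~\ref{alg:fit}, each later feature is uniform over the remaining entries, which form at least half of the list. Since $\pi_j\ge1/n$,
\begin{equation}\label{eq:mass}
\mathbb P(X_i\in S_j)\lesssim\pi_j\qquad(n_1<i\le n+1).
\end{equation}

\emph{Step 3: the fit is correct up to one map.} Put $u(x)=\hat\theta(x)^{-1}\theta(x)$. On a level-$j$ cube $I$, it is within $Cw_j$ of $\hat z_I^{-1}z_I$, where $z_I$ and $\hat z_I$ belong to the true and selected sketches. If $I$ is not separating, replacing $G^{(j)}$ by $G$ leaves the distance between the classes below $1/10+1/n<1/8$. Lemma~\ref{lem:exchange} therefore shows that, on $\mathcal E$,
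\begin{equation}\label{eq:gap}
x,x'\notin S_j\quad\Longrightarrow\quad|u(x)-u(x')|\notin[2\Delta_j,4\Delta_j].
\end{equation}

Let $J=\max\cJ$. Consecutive $\Delta_j$ differ by a factor of at most two, and the largest exceeds $\lambda^2/2$. The intervals in \eqref{eq:gap} thus cover $[2\Delta_J,2K]$. We have $\pi_J\ge c$, and the coarsest level shows that $\Psi_n\gtrsim1/n$. By \eqref{eq:mass} and subadditivity of $\omega$, for $n_1<i\le n$,
\begin{equation}\label{eq:pair}
\E\,\omega\big(|u(X_i)-u(X_{n+1})|\big)^p
\lesssim\omega(2\Delta_J)^p+\sum_{j\in\cJ}\omega(4\Delta_j)^p\pi_j+\frac1n\lesssim\Psi_n.
\end{equation}

\emph{Step 4: calibration.} Condition on all features and on the input of Algorithm~\ref{alg:fit}. The held-out residuals are independent, with laws $u(X_i)G$. Let $\bar E$ be the average of these laws. We claim that $\E D(\hat E,\bar E)^p\lesssim n^{-p/2}$. For the Kolmogorov distance, apply Hoeffding's inequality at $n$ quantiles of $\bar E$ and use monotonicity. For $W_1$, Minkowski's inequality and the exponential tails give
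\[\big(\E W_1(\hat E,\bar E)^2\big)^{1/2}\le\int\mathrm{Var}(\hat E(y))^{1/2}\,dy\le Cn^{-1/2}.\]
Convexity of $D$, Lemma~\ref{lem:loss}(b) and \eqref{eq:pair} now yield
\[\E D\big(\hat E,u(X_{n+1})G\big)^p\lesssim n^{-p/2}+\Psi_n.\]
The loss is at most $CD(\hat E,u(X_{n+1})G)^p+2/n$. For calibration, this uses that the residuals almost surely have no ties. Finally, $\gamma\ge2$ gives $n^{-p/2}\le w_J^p\lesssim\Psi_n$.

\emph{Known $G$, any $\gamma$.} Run Algorithm~\ref{alg:fit} with $\cG$ replaced by $\{G\}$ and $G^{(j)}=G$. The second term in \eqref{eq:entropy} disappears, so Steps 1 and 2 hold for all $\gamma$. Apply Lemma~\ref{lem:exchange} with $G'=G$ and $z_2=z'_2=0$. On $\mathcal E$, it gives $|u(x)|\notin[2\Delta_j,4\Delta_j]$ for $x\notin S_j$. As in \eqref{eq:pair}, $\E\,\omega(|u(X_{n+1})|)^p\lesssim\Psi_n$. Forecasting the quantiles of $\hat\theta(X_{n+1})G$ proves $\cR_n^*(G)\lesssim\Psi_n(G)$.
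\end{proof}

\subsection{The oracle lower bound}

\begin{lemma}[Embedding]\label{lem:embed}
Fix a constant $C_1$. Let $w\le\lambda^{-7}$ and $b^h\le n$. There are an integer $M\asymp w^{-\gamma}$ with $2\le M\le w^{-\gamma}$, and distinct points $x_{i,v}\in[0,1]^d$ for $i\le M$ and $v\in V_h$, with the following property. For any $(0,C_1\lambda^4w)$-arrays $a^1,\dots,a^M$, some $\theta\in\Theta$ satisfies $\theta(x_{i,v})=a^i_v$ for all $i,v$.
\end{lemma}

\begin{proof}
Put $\delta=(\lambda^6w)^{1/\beta}\le1/\lambda$. Take $M=\lfloor1/(2\delta)\rfloor^d$ cubes of side $\delta$ at mutual distance at least $\delta$, with lower corners $x_i$. Identify the $b$ digits with $\{0,1\}^d$ and set
\[x_{i,v}=x_i+\delta\sum_{l=1}^h2^{-l}\Big(1-\frac l{2h}\Big)v_l.\]
The $l$th weight exceeds the sum of the later weights by at least $2^{-l}/(2h)$. Since $h\le2\lambda$, distinct leaves satisfy
\[L\|x_{i,v}-x_{i,v'}\|_\infty^\beta\ge c\lambda^5w\,2^{-\beta(v\wedge v')}.\]
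Between different cubes, the corresponding lower bound is $L\lambda^6w$. The prescribed values therefore satisfy the H\"older condition. Extend each coordinate by McShane's formula $\min_{i,v}\{a^i_v+L\|x-x_{i,v}\|_\infty^\beta\}$ and truncate to $[-B,B]$.
\end{proof}

\begin{proof}[Completion of the proofs of Theorems~\ref{thm:oracle} and~\ref{thm:adapt}]
It remains to prove $\cR_n^*(G)\gtrsim\omega(w_j)^p\pi_j$ for each $j\in\cJ$. Levels with $w_j>\lambda^{-7}$ contribute $\lesssim1/n$ by Lemma~\ref{lem:moment}, and the first level with $w_j\le\lambda^{-7}$ contributes $\gtrsim1/n$. We may therefore assume $w_j\le\lambda^{-7}$.

Suppose $h_j\ge1$. Depth $h=h_j-1$ does not resolve $G$. Thus there are random arrays $a^0,a^1$, with centers $z,z'$ as in Definition~\ref{def:resolve}, such that $\TV(a^0G,a^1G)\le2/3$. Keeping only the leaves whose last digit is $1$ lowers the depth and preserves these properties. We may therefore arrange that $k=b^h$ satisfies $\min(k_j,n)/b\le k\le n$.

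Compose both arrays on the left with $z^{-1}$. They become $(0,C\Delta_j)$-arrays whose entries lie in two fixed sets at distance at least $c\Delta_j$. If $h_j=0$, take instead $k=1$, $a^0=0$ and $a^1=(\Delta_j,0)$.

Apply Lemma~\ref{lem:embed} with $w=w_j$. Place one feature at every leaf of $N=\min(M-1,\lfloor n/k\rfloor)$ trees. Place the remaining features at one point of an unused tree, where $\theta=0$. Permute the features uniformly. In each of the $N$ trees, independently draw a fair bit and then the corresponding array.

The test feature belongs to one of these trees with probability $Nk/(n+1)\gtrsim\pi_j$. Given the features, the two laws of the training data corresponding to that tree's bit are within $2/3$ in total variation. If $h_j=0$ they are equal, because the tree's only response is unobserved. Every guess of the bit thus errs with probability at least $1/6$. By Lemma~\ref{lem:loss}(b), the two sets of possible test laws are at $D$-distance $\gtrsim\omega(w_j)$. Lemma~\ref{lem:loss}(c) finishes the proof.
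\end{proof}

\section{Proofs in Section~\ref{sec:converse}}\label{app:converse}

Here $1\le\gamma<2$, so $d=1$ and $b=2$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}(a)]
Let $\alpha=(2-\gamma)/2$ and $G'=(1-t)G_\alpha+tN(1,1)$, with $t=cn^{-1/2}$. Formula \eqref{eq:cos} holds for $G'$ with an additional factor $1-t$. Both laws therefore have oracle calibration risk $\lesssim n^{-1/(\gamma+\alpha)}$.

The density of $G_\alpha$ is at least $\varphi/3$, so $\chi^2(G'\|G_\alpha)\le Ct^2$. Evaluating the distribution functions at zero shows that their Kolmogorov distance is at least $t/3$. Take $\theta=0$ and $c$ small. By Lemma~\ref{lem:loss}(c), every forecaster has risk $\gtrsim n^{-1/2}$ under one of the two laws. Since $\gamma+\alpha<2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(b)]
\emph{Step 1: the error laws.} Put
\[R=n^{-1/(\gamma+2)},\qquad\rho=n^{-1/\gamma}=R^{1+2/\gamma},\qquad T=n^{c_0}.\]
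Because $\gamma<2$, we can fix $c_0>0$ so that
\begin{equation}\label{eq:slack}
T^{100}R\le1,\qquad T^{100}R^{1+2/\gamma-\gamma}\le1.
\end{equation}
Let $W=\lceil T^2/R\rceil$, $\Lambda=\lceil T^{30}/R\rceil$ and $P=\lfloor1/(\rho T^4\Lambda)\rfloor$. The set
\[S=\{i\Lambda+l:\ P<i\le2P,\ 0\le l<W\}\]
consists of $N=PW$ integers, all between $1/(2\rho T^4)$ and $3/(\rho T^4)$. Define $\kappa>0$ by $\kappa^4=NR^3T^4$. Then $\kappa^4\le2R^{2-2/\gamma}T^{-28}\le2T^{-28}$. For $\eta\in\{\pm1\}^S$, put
\[g_\eta(y)=N^{-1/2}\sum_{q\in S}\eta_q\cos(2\pi qy).\]
Call $\eta$ \emph{good} if $\|g_\eta\|_\infty\le\lambda$. At least half of all sign vectors are good, by Hoeffding's inequality on a grid of $n^2$ points and the bound $\|g'_\eta\|_\infty\le Cn^{3/2}$.

Let $f$ be the density of $N(0,1)*\mathrm{Unif}[-1/2,1/2]$, so that $\sum_{i\in\mathbb Z}f(y+i)=1$. For good $\eta$, let $G_\eta$ have density $f(1+\kappa g_\eta)$. This density lies between $f/2$ and $3f/2\le1$, so $G_\eta\in\cG$. Modulo one, the error has density $1+\kappa g_\eta$. For any two sign vectors, define
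\[A_{\eta\eta'}(u)=\int_0^1g_\eta(y)g_{\eta'}(y+u)\,dy
=\frac1{2N}\sum_{q\in S}\eta_q\eta'_q\cos(2\pi qu).\]

\emph{Step 2: the oracle gains a factor $T$.} Levels with $w_j\le R/T$ contribute $\lesssim R^p/T$ to $\Psi_n$. By Lemma~\ref{lem:moment}, so do levels with $w_j\ge RT$. For the remaining levels we show that $k_j\le(RT)^{-2}$. Since $|p-\gamma|\le1$, this gives $w_j^{p-\gamma}k_j/n\le R^p/T$, and hence $\cR_n^*(G_\eta)\lesssim R^p/T$.

Let $k$ be the largest power of two at most $(RT)^{-2}$, and put $r=\lambda^3w_j$ and $A=A_{\eta\eta}$. Parseval's identity gives $\int_0^1A^2=1/(8N)$. Summing the geometric series in $l$ gives, for $0<|u|\le1/2$,
\[|A(u)|\le\frac1{4N|u|}\Big|\sum_{i=1}^Pe^{2\pi\mathrm i\,i\Lambda u}\Big|.\]
The squared modulus of this sum has integral $P/\Lambda$ over each interval of length $1/\Lambda$. Since $r\ge1/\Lambda$ and $Wr\ge T$,
\begin{equation}\label{eq:tail}
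\int_{r\le|u|\le1/2}A(u)^2\,du\le\frac C{NWr}=o(1/N).
\end{equation}
In an array of radius $r$ with $k$ leaves, the shifts $s_1,s_2$ of two siblings satisfy $|s_1-s_2|\le2rk^{-1/\gamma}\lesssim\rho T^3$. Thus $|s_1-s_2|\max S=o(1)$, and Parseval's identity gives
\begin{equation}\label{eq:sib}
\int_0^1\big(A(u-s_1)-A(u-s_2)\big)^2du=o(1/N).
\end{equation}

To test $z$ against $z'$, apply to each pair of sibling responses the statistic
\[\Phi(y_1,y_2)=\int_{|u-z|\le2r}g_\eta(y_1-u)g_\eta(y_2-u)\,du.\]
Given the array, its mean is $\kappa^2\int_{|u-z|\le2r}A(u-s_1)A(u-s_2)\,du$. Recall that $\lambda r\le|z-z'|\le5\lambda r=o(1)$. By \eqref{eq:tail} and \eqref{eq:sib}, the mean is $(1+o(1))\kappa^2/(8N)$ for arrays centered at $z$, and $o(\kappa^2/N)$ for arrays centered at $z'$. The second moment is at most
\[\frac94\iint_{|u-z|,\,|u'-z|\le2r}A(u-u')^2\,du\,du'\le Cr/N.\]
We have $k\kappa^4\ge NRT^2/2$, so $k\kappa^4/(Nr)\to\infty$. Averaging over the $k/2$ independent pairs and applying Chebyshev's inequality proves $k_j\le k$.

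\emph{Step 3: a prior for the unknown law.} Put $r_l=R2^{-\beta l}$. Let $h_0$ be the first $l$ with $r_l\le1/\Lambda$, and $h$ the first with $r_l\le\rho T^5$. Then $h_0\le h$ and $2^h\le n$. Lemma~\ref{lem:embed} with $w=R$ gives $M\asymp R^{-\gamma}$ trees of depth $h$. Distribute all $n+1$ features as evenly as possible among their leaves, and permute them uniformly. The largest number $m$ of features at one leaf satisfies
\begin{equation}\label{eq:counts}
m\asymp T^{5\gamma}\le T^{10},\qquad m2^{h-l}\lesssim nr_l^\gamma\le R^{-3}r_l.
\end{equation}

Let $R_0=(M/(\lambda n))^{1/2}$, so that $R\lesssim R_0\le R$. Draw a uniformly random good $\eta$. Independently in each tree, draw a fair bit $\chi$ and standard Gaussians $\xi_\nu$, and use the shifts
\[\mu_v=R_0\chi+\sum_{l=h_0}^hr_l\,\xi_{v|l}.\]
After clipping, these shifts extend to a member of $\Theta$, and $|\mu_v-R_0\chi|\le R_0/4$.

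We will show that, before clipping and given the features, the mutual information between the $M$ bits and all $n+1$ responses is $o(M)$. This suffices. The bits are independent, so their individual mutual informations with the responses sum to $o(M)$. The test feature lies in each tree with probability at most $2/M$. By Pinsker's inequality, every guess of its tree's bit errs with probability at least $1/2-o(1)$, and this remains true after clipping. Since the densities are at least $f/2$, the two possible ranges of shifts give laws at $D$-distance at least $cR_0$ for fixed $\eta$. This also holds across different $\eta$: integration by parts gives
\[|G_\eta(y)-G_0(y)|\le C\kappa\,e^{-c|y|}\,\sup_x\Big|\int_0^xg_\eta\Big|,\]
where $G_0$ has density $f$. We add to the definition of good the requirement that this supremum be at most $\lambda/\min S$. The same Hoeffding argument shows that both requirements together hold with probability $1-o(1)$. Then $D(G_\eta,G_0)\lesssim\rho T^4=o(R_0)$. Lemma~\ref{lem:loss}(c) now gives Bayes risk $\gtrsim R^p$, and hence $\cR_n(\hat Q,G_\eta)\gtrsim R^p$ for some good $\eta$.

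\emph{Step 4: reduction to a second moment.} Fix the bits, and let $\mathsf P$ be the law of the responses, averaged over $\eta$ and the Gaussians. Let $\mathsf P_0$ have density $\prod_if(y_i)$. It suffices to show $\KL(\mathsf P\|\mathsf P_0)=o(M)$ uniformly in the bits.

Let $\mathsf Q$ be the corresponding average of the probability densities $\prod_if(y_i)(1+\kappa g_\eta(y_i-\mu_i))$. Write $f_\mu=f(\cdot-\mu)$. Given $\eta$ and the shifts, the divergence in one coordinate is
\[\int\big(1+\kappa g_\eta(y-\mu)\big)\Big(f_\mu\log\frac{f_\mu}f-f_\mu+f\Big)dy
\le\tfrac32\KL(f_\mu\|f)\le\mu^2.\]
Convexity gives $\KL(\mathsf P\|\mathsf Q)\le Cn(R_0^2+\Lambda^{-2})=o(M)$. By Lemma~\ref{lem:basic}(c), it remains to show that the logarithm of
\begin{equation}\label{eq:second}
\E_{\mathsf P_0}\Big(\frac{d\mathsf Q}{d\mathsf P_0}\Big)^2
=\E\prod_i\big(1+\kappa^2A_{\eta\eta'}(\mu_i-\mu'_i)\big)
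\le4\,\E\exp\Big(\kappa^2\sum_iA_{\eta\eta'}(\mu_i-\mu'_i)\Big)
\end{equation}
is $o(M)$. Primes denote independent copies with the same bits. In the last expectation the signs are unrestricted, which costs the factor $4$.

\emph{Step 5: recursion on the tree.} Fix $\eta,\eta'$ and write $\tilde A=A_{\eta\eta'}$. The difference $\mu_v-\mu'_v$ is a sum of independent increments along the path to $v$. The increment at depth $l$ has the law of $Z_l\sim N(0,2r_l^2)$. With the $Z_l$ independent, put
\[\mathcal V_l(u)=\E\tilde A(u+Z_l+\dots+Z_h)^2,\qquad t_l=m^2\kappa^4(2+2/\lambda)^{h-l}.\]
The set $S$ is a union of $W$ arithmetic progressions with step $\Lambda$. Therefore
\begin{equation}\label{eq:rows}
\max_{q\in S}\sum_{q'\in S}e^{-4\pi^2r_l^2(q-q')^2}\le CW\Big(1+\frac1{r_l\Lambda}\Big).
\end{equation}
Bound $\tilde A(u)^2$ by $|(2N)^{-1}\sum_q\eta_q\eta'_qe^{2\pi\mathrm iqu}|^2$ and expand the square. Then \eqref{eq:rows} gives $\mathcal V_l\le C(W/N)(1+1/(r_l\Lambda))$. Also $t_l\lesssim T^{14}Nr_l$, by \eqref{eq:counts} and $h\le2\lambda$. Thus, for $h_0\le l\le h$,
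\begin{equation}\label{eq:small}
t_l\|\mathcal V_l\|_\infty\lesssim T^{14}W/\Lambda\lesssim T^{-14}.
\end{equation}

Consider a node $\nu$ at depth $l\ge h_0$ with $n_\nu$ observations below it. For each of them, let $Z_{\nu,i}$ be the sum of its increments from depth $l$ to depth $h$. We claim that for all $u$,
\begin{equation}\label{eq:rec}
\log\E\exp\Big(\kappa^2\sum_{i\text{ below }\nu}\tilde A(u+Z_{\nu,i})\Big)\le n_\nu n^{-2}+t_l\mathcal V_l(u).
\end{equation}
At a leaf, $m\kappa^2|\tilde A|\le1$. Since $r_h\min S\ge T/4$, we also have $|\E\tilde A(u+Z_h)|\le e^{-cT^2}\le n^{-2}$. The claim then follows from $e^x\le1+x+x^2$ for $|x|\le1$.

At an internal node, condition on its increment and apply the claim to its two independent subtrees. The left side of \eqref{eq:rec} is at most
\[n_\nu n^{-2}+\log\E\exp\big(2t_{l+1}\mathcal V_{l+1}(u+Z_l)\big).\]
By \eqref{eq:small}, the exponent lies in $[0,1/\lambda]$, where $e^x\le1+(1+1/\lambda)x$. This proves \eqref{eq:rec}.

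\emph{Step 6: averaging over the signs.} There are $M2^{h_0}\lesssim\Lambda^\gamma$ independent subtrees rooted at depth $h_0$. Put $t=M2^{h_0}t_{h_0}\lesssim T^{14}N\Lambda^{\gamma-1}$. By \eqref{eq:rec}, the right side of \eqref{eq:second} is at most $C\,\E e^{t\mathcal V_{h_0}(0)}$.

The vector $\bar\eta=(\eta_q\eta'_q)_q$ is uniform, and $t\mathcal V_{h_0}(0)\le\bar\eta^\top\Gamma\bar\eta$ for the positive semidefinite matrix
\[\Gamma_{qq'}=\frac t{4N^2}\exp\Big(-4\pi^2(q-q')^2\sum_{l=h_0}^hr_l^2\Big).\]
Using $r_{h_0}\Lambda\ge1/2$, \eqref{eq:rows} and \eqref{eq:slack}, we obtain
\[\|\Gamma\|\le\frac{CtW}{N^2}\lesssim T^{18}\Lambda^\gamma\rho\lesssim T^{78}R^{1+2/\gamma-\gamma}\le T^{-22},
\qquad
\operatorname{tr}\Gamma=\frac t{4N}\lesssim T^{44}R^{1-\gamma}\lesssim T^{-56}M.\]
Lemma~\ref{lem:basic}(d) bounds the logarithm of \eqref{eq:second} by $C+2\operatorname{tr}\Gamma=o(M)$, as required.
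\end{proof}

\end{document}
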